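# PAIRED POLAR STEPS MAKE MUON'S DEPENDENCE ON SHORT-SIDE CURVATURE LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon has been proposed as the inner solver of batch Bayesian optimization (BO), where the variable is a $q\times d$ matrix of candidates. Its advantage there has been proved only for one step, under an alignment condition between gradient and curvature. We remove that condition by changing the step sizes: each is drawn log-uniformly and used twice. Suppose the objective is bounded above and becomes $L$-smooth, from spectral to nuclear norm, after subtracting a quadratic form that acts on the shorter side of the matrix and has size at most $K\ge L$. Then Muon reaches Frobenius gradient norm $\varepsilon$ from initial gap $\Delta_0$ in $O(L\Delta_0\varepsilon^{-2}\log(2K/L))$ expected steps, plus a product of two logarithms. The form may be unknown and indefinite, and may vary with the iterate. On the corresponding strongly concave quadratics, the iteration count is logarithmic in the condition number from every start. We also construct chained batch-UCB acquisitions on which Muon locally needs $O(\log^2 m)$ steps, $m=\min(q,d)$, whereas gradient-span methods with bounded coefficients need $m$. The guarantees concern momentum-free Muon with exact full polar factors and inactive constraints.

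## 1 INTRODUCTION

Each round of batch BO maximizes an acquisition $\alpha(\mathbf X)$ over matrices $\mathbf X\in\mathbb R^{q\times d}$ whose rows are candidates. Anonymous (2026) propose to do this with Muon (Jordan et al., 2024), which steps along the polar factor of the gradient. For radial kernels, they show that the negative Hessian of chained batch-UCB has the form

$$\mathcal H(\mathbf X)[\mathbf D]=\mathbf C(\mathbf X)\mathbf D+\mathcal R(\mathbf X)[\mathbf D] \tag{1}$$

in coordinates scaled by the length scales. The symmetric $q\times q$ matrix $\mathbf C$ couples the candidates, and $\mathcal R$ is a residual with rank-bounded blocks.

Whether this structure makes Muon fast was left open. Their one-step comparison needs favorable alignment. Their example of an advantage is a quadratic in which the gradient's left singular vectors are eigenvectors of $\mathbf C$. Their multi-step bound is linear in the full smoothness constant, so it does not use (1) at all.

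We show that alignment is unnecessary. With suitable step sizes, Muon pays only a logarithm for the first term of (1). The reason is visible in two consecutive steps of equal size. Along stiff directions of $\mathbf C$, the first step overshoots and the second returns. Along flat directions, the two steps add. An exact identity shows that this cancellation survives when the gradient and $\mathbf C$ have no common basis.

The contributions are as follows.

- **An exact two-step identity.** On a concave quadratic with $\mathcal R=0$ and $q\le d$, a pair of equal steps never increases the value gap, the distance to the maximizer, or the gradient norm. Log-uniform step sizes give a rate logarithmic in the condition number (Theorem 4.1).
- **A bound for nonconcave objectives.** The smoothness constant in Muon's iteration count can be replaced by that of the residual, at a logarithmic cost (Theorem 5.2). A Polyak–Łojasiewicz (PŁ) inequality then gives linear convergence (Corollary 5.3).
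- **Consequences for acquisitions.** We obtain a bound for unconstrained chained batch-UCB (Corollary 6.1) and a local rate at interior maximizers (Corollary 6.2). For constructed posteriors, Muon is exponentially faster than gradient-span methods with bounded coefficients (Theorem 6.3).
- **Limits.** The conclusion fails for curvature on the longer side and under active box projection (Section 7).

## 2 RELATED WORK

**Convergence of polar updates.** General analyses treat Muon as steepest ascent in the spectral norm (Bernstein & Newhouse, 2024; Kovalev, 2025; Shen et al., 2025). Their iteration counts grow polynomially with the full smoothness constant. The general linear rates for norm-scaled polar steps are polynomial in the condition number (Lau et al., 2025; see also Jawanpuria et al., 2026).

**Muon on structured objectives.** Davis & Drusvyatskiy (2025) and Shulgin et al. (2026) compare one-step gains. Gonon et al. (2026) show that fixed-step Muon can be confined to a grid on simple quadratics. The closest result is due to Ma et al. (2026). They prove rates free of the condition number for matrix factorization and an in-context regression problem, by reducing the dynamics to scalar recursions in a common spectral basis. Our analysis needs no such basis and covers arbitrary starts and nonquadratic residuals. Du & Su (2026) add an explicit preconditioner to Muon and prove lower bounds for methods that preserve the row span. Proposition 7.1 is an elementary obstruction of that kind.

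**Step-size schedules.** Random step sizes give gradient descent a $\sqrt\kappa$ dependence on the condition number $\kappa$ for quadratic and separable objectives (Kalousek, 2017; Altschuler & Parrilo, 2024). Logarithmically spaced parameters, and the resulting $\log\kappa$ dependence, are classical for implicit methods (Peaceman & Rachford, 1955). Period-two behavior of symmetric sign dynamics goes back to Goles & Olivos (1980). Proximal gradient methods remove a quadratic term from the smoothness constant when that term is known (Nesterov, 2013). Muon is given only an upper bound on its size.

## 3 PRELIMINARIES

**Problem setup.** We maximize a continuously differentiable $\alpha$ on $\mathbb R^{q\times d}$ and write $\mathbf G_k=\nabla\alpha(\mathbf X_k)$ and $m=\min(q,d)$. The motivating example is chained batch-UCB,

$$\mathcal U(\mathbf X)=\sum_{i=1}^q\Big[\mu(\mathbf x_i)+\beta^{1/2}\sigma(\mathbf x_i\mid\mathbf x_{1:i-1})\Big].$$

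Here $\beta>0$, $\mu$ is a Gaussian-process posterior mean, and $\sigma(\cdot\mid\mathbf x_{1:i-1})$ is the posterior standard deviation after further noisy observations at the earlier rows. We take zero prior mean, noise variance $\sigma_n^2>0$, and an RBF or Matérn-$5/2$ kernel. Coordinates are scaled so that all length scales equal one. Then $\mathcal U$ is $C^2$, including where rows coincide (Anonymous, 2026, Appendix A.2.1).

**Matrix notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For symmetric $\mathbf M$, the positive part is $\mathbf M_+$, and $|\mathbf M|=2\mathbf M_+-\mathbf M$. For a linear operator on matrices, put $\|\mathcal P\|_{2\to*}=\sup_{\|\mathbf D\|_2\le1}\|\mathcal P[\mathbf D]\|_*$. This dominates the operator norm induced by $\|\cdot\|_F$.

A symmetric $m\times m$ matrix $\mathbf C$ defines a *short-side operator*: $\mathcal C[\mathbf D]=\mathbf C\mathbf D$ if $q\le d$, and $\mathcal C[\mathbf D]=\mathbf D\mathbf C$ if $q>d$. The first case describes coupling between candidates. The second describes input curvature shared by all candidates. Transposition exchanges the cases, so formulas are written for $q\le d$.

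**Polar update and paired Muon.** Write $\mathbf G=\mathbf U\mathbf\Sigma\mathbf V^{\mathsf T}$, retaining all $q$ singular pairs, and set $\operatorname{Polar}(\mathbf G)=\mathbf U\mathbf V^{\mathsf T}$. Thus

$$\mathbf G=\mathbf S\mathbf Q,\qquad \mathbf S=(\mathbf G\mathbf G^{\mathsf T})^{1/2},\qquad \mathbf Q=\operatorname{Polar}(\mathbf G),\qquad \mathbf Q\mathbf Q^{\mathsf T}=\mathbf I_q .$$

At full rank this is the update of Anonymous (2026). At lower rank they discard the null modes, whereas we keep them, using any measurable choice. The last identity above is essential to our proofs.

**Algorithm 1** Paired Muon

1. **Input:** $\mathbf X_0$, target $\varepsilon>0$, constants $0<L\le K$
2. **for** $k=0,2,4,\dots$ **do**
3. $\quad$ **if** $\|\mathbf G_k\|_F\le\varepsilon$ **then return** $\mathbf X_k$
4. $\quad$ draw a fresh $\eta$ log-uniformly from $[\varepsilon/(20K),\ \varepsilon/(10L)]$
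5. $\quad\mathbf X_{k+1}\leftarrow\mathbf X_k+\eta\operatorname{Polar}(\mathbf G_k)$
6. $\quad\mathbf X_{k+2}\leftarrow\mathbf X_{k+1}+\eta\operatorname{Polar}(\mathbf G_{k+1})$

Log-uniform means that $\log\eta$ is uniform. The whole schedule can be drawn in advance, and no step is rejected. The *$J$-stage version* runs Algorithm 1 with targets $\varepsilon_j=2^{-j}\|\mathbf G_0\|_F$ for $j=1,\dots,J$. Each stage starts at the output of the previous one.

## 4 PAIRED STEPS ON QUADRATICS

We first take the residual in (1) to be zero.

**Theorem 4.1** (Two-step identity). *Let $q\le d$ and $\alpha(\mathbf X)=-\frac12\langle\mathbf X-\mathbf X^\star,\mathbf C(\mathbf X-\mathbf X^\star)\rangle$, with $\mathbf C\succeq\lambda\mathbf I\succ0$ and $\|\mathbf C\|_F\le K$. From any $\mathbf X_0$, take two polar steps of size $\eta>0$. Put $\mathbf S=(\mathbf G_0\mathbf G_0^{\mathsf T})^{1/2}$ and $\mathbf A=(\mathbf S-\eta\mathbf C)_+$.*

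*(i) The gradients satisfy*
$$\mathbf G_2\mathbf G_2^{\mathsf T}=\mathbf G_0\mathbf G_0^{\mathsf T}-2\eta(\mathbf C\mathbf A+\mathbf A\mathbf C).$$
*In particular, the pair increases none of $-\alpha(\mathbf X)$, $\|\mathbf X-\mathbf X^\star\|_F$ and $\|\nabla\alpha(\mathbf X)\|_F$.*

*(ii) Viewing $\mathbf G_2$ as a function of $\eta$,*
$$\int_0^\infty\big(\|\mathbf G_0\|_F^2-\|\mathbf G_2\|_F^2\big)\frac{d\eta}{\eta}=2\|\mathbf G_0\|_F^2 .$$

*(iii) Suppose each pair draws $\eta$ log-uniformly from $[g/(4K),\,g/\lambda]$, where $g$ is the current Frobenius gradient norm (take $\eta=0$ if $g=0$). Then*
$$\mathbb E\|\mathbf G_{2k}\|_F^2\le\Big(1-\frac1{\log(4K/\lambda)}\Big)^k\|\mathbf G_0\|_F^2 .$$

*(iv) If $\mathbf X_0$ has a density, all gradients in (iii) have full rank almost surely. The convention for null modes is then immaterial.*

The right side of (ii) does not involve $\mathbf C$. Conditioning and alignment determine which step sizes make progress, but the total progress over all scales is fixed. If $\mathbf C$ has condition number $\kappa$, one may take $K/\lambda=\sqrt q\,\kappa$. Reducing the root-mean-square gradient to a fraction $\theta$ of its initial value then takes $O(\log(4q\kappa)\log(1/\theta))$ steps. This covers every full-rank multi-output least-squares problem with at least as many outputs as features.

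The worst-case contraction per pair has the best possible order. Take $\mathbf C=\operatorname{diag}(c_i)$ with $c_i=4^{i-1}$ and $\mathbf S=\mathbf I$. For every $\eta$, the squared gradient norm falls by $4\sum_i\eta c_i(1-\eta c_i)_+\le16/3$, out of a total of $q=1+\log_4\kappa$.

## 5 SMOOTHNESS MODULO SHORT-SIDE CURVATURE

We now allow a residual of any size and drop concavity.

**Assumption 1** (at a point $\mathbf X$, with constants $L,K,r$). *There is a symmetric $\mathbf C$ with $\|\mathbf C\|_F\le K$ such that*
$$\|\nabla\alpha(\mathbf Y)-\nabla\alpha(\mathbf Y')+\mathcal C[\mathbf Y-\mathbf Y']\|_*\le L\|\mathbf Y-\mathbf Y'\|_2$$
*for all $\mathbf Y,\mathbf Y'$ within spectral distance $r$ of $\mathbf X$.*

The matrix $\mathbf C$ may depend on $\mathbf X$ and have eigenvalues of either sign. The choice $\mathbf C=0$ gives the usual mixed-norm smoothness condition.

**Lemma 5.1** (Paired ascent). *Let Assumption 1 hold at $\mathbf X_0$, and take two polar steps of size $\eta\le r/2$. With $\mathbf S$ and $\mathbf A$ as in Theorem 4.1,*
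$$\alpha(\mathbf X_2)-\alpha(\mathbf X_0)\ge2\eta\operatorname{tr}\mathbf A-2L\eta^2, \tag{2}$$
$$\|\mathbf G_2\|_F\le\|2\mathbf A-\mathbf S\|_F+(1+\sqrt2)L\eta. \tag{3}$$

Neither error term contains $\mathbf C$. When $\mathbf A$ remains large at the longest steps, (2) yields a gain in value. When it is small, (3) and the integral identity yield a reduction of the gradient. Combining the two gives the main result.

**Theorem 5.2** (Logarithmic dependence on short-side curvature). *Let $\Delta_0=\sup\alpha-\alpha(\mathbf X_0)<\infty$. Suppose Assumption 1 holds at every point with constants $0<L\le K$ and $r=\varepsilon/(5L)$. Then Algorithm 1 returns a point with $\|\nabla\alpha\|_F\le\varepsilon$ after $T_{\rm in}$ steps, where*
$$\mathbb E\,T_{\rm in}\le\log\Big(\frac{2K}{L}\Big)\Big(\frac{140\,L\Delta_0}{\varepsilon^2}+6+6\log_+\frac{\|\mathbf G_0\|_F}{\varepsilon}\Big)$$
*and $\log_+=\max(\log,0)$.*

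For comparison, Theorem 6.1 of Anonymous (2026) gives $2L_*\Delta_0/\varepsilon^2$ unclipped steps, where the full mixed-norm constant satisfies $L_*\ge\|\mathbf C\|_*-L$. The dependence on $\mathbf C$ therefore falls from linear to logarithmic. Their bound controls the nuclear norm of the gradient. Ours controls the Frobenius norm, which can be smaller by a factor $\sqrt m$. The Frobenius norm is the one needed to convert stationarity into value through the PŁ inequality (Karimi et al., 2016).

**Corollary 5.3** (Linear convergence). *Suppose Assumption 1 holds at every point with $0<L\le K$ and $r=\|\mathbf G_0\|_F/(10L)$. Suppose also that $\frac12\|\nabla\alpha\|_F^2\ge\lambda(\sup\alpha-\alpha)$ everywhere, with $\lambda>0$. Then the $J$-stage version reduces the gradient norm by a factor of at least $2^J$, and its expected number of steps is at most*
$$J\,\log\Big(\frac{2K}{L}\Big)\Big(\frac{280L}{\lambda}+11\Big).$$

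## 6 MUON AS THE INNER SOLVER

The first consequence turns the decomposition (1) into an iteration bound.

**Corollary 6.1** (Unconstrained acquisitions). *Let $\alpha$ be $C^2$ and bounded above on $\mathbb R^{q\times d}$. Suppose $-\nabla^2\alpha(\mathbf X)=\mathcal C(\mathbf X)+\mathcal R(\mathbf X)$, where $\mathcal C(\mathbf X)$ is a short-side operator and, for some $M>0$ and all $\mathbf X,\mathbf Y$,*
$$\|\mathbf C(\mathbf X)\|_F\le K_0,\qquad\|\mathcal R(\mathbf X)\|_{2\to*}\le L_R,\qquad\|\nabla^2\alpha(\mathbf X)-\nabla^2\alpha(\mathbf Y)\|_{2\to*}\le M\|\mathbf X-\mathbf Y\|_2 .$$
*Then Theorem 5.2 applies with $L=L_R+\sqrt{M\varepsilon/5}$ and $K=\max(K_0,L)$. For $\alpha=\mathcal U$ and $q\le d$, the decomposition (1) satisfies these hypotheses for every finite data set.*

Up to logarithms, the cost is $\Delta_0(L_R\varepsilon^{-2}+\sqrt M\varepsilon^{-3/2})$. Near an interior maximizer, only the residual at that point matters, and the box is not reached.

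**Corollary 6.2** (Interior maximizers). *Let $\alpha$ be $C^2$ on a neighborhood $\mathcal N$ of a stationary point $\mathbf X^\star$, and let $\mathcal H=-\nabla^2\alpha(\mathbf X^\star)$ have least eigenvalue $\lambda>0$. For any symmetric $m\times m$ matrix $\mathbf C$, set*
$$L=\lambda+\|\mathcal H-\mathcal C\|_{2\to*},\qquad K=\max(L,\|\mathbf C\|_F).$$
*For each $\delta\in(0,1)$ there is a neighborhood of $\mathbf X^\star$ with the following property. For every start in it and every $J$, with probability at least $1-\delta$, the $J$-stage version stays in $\mathcal N$ and finishes within*
$$\frac{1200}{\delta}\,J\,\frac L\lambda\,\log\frac{2K}{L}$$
*steps. Its output then has value at least $\alpha(\mathbf X^\star)-4^{-J}\|\mathbf G_0\|_F^2/\lambda$.*

When $\mathbf X^\star$ is a global maximizer over the box, this bounds the solver error $\epsilon_t$ in the regret bound of Anonymous (2026, Theorem 4.1).

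**An example with candidate coupling.** Let $2\le q\le d$, and suppose the data consist of one observation $y$ at the origin. Then $\mathbf X=0$ is stationary for $\mathcal U$, and the residual there is exactly zero. The coupling is $\mathbf C=ay\mathbf I-\beta^{1/2}\mathbf B$, where $a>0$ and $\mathbf B$ is a nondiagonal matrix independent of $y$ (Appendix A.4). As $y$ decreases to the value at which $\mathbf C$ becomes singular, its condition number $\kappa$ diverges. Corollary 6.2 applies with $L=\lambda$ and, for fixed $\delta$, gives $O(\log(q\kappa))$ steps per halving.

To compare with vectorized solvers, call a method a *gradient-span method* if
$$\mathbf X_k=\mathbf X_0+\sum_{j<k}a_{kj}\mathbf G_j$$
for scalars $a_{kj}$, which may be chosen with full knowledge of the objective. The class includes gradient ascent, momentum methods, conjugate gradients, and unconstrained L-BFGS with a scalar initial matrix. It does not include Adam.

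Call a start *balanced* if each row of $\mathbf X_0-\mathbf X^\star$ (each column, if $q>d$) has norm at least $\|\mathbf X_0-\mathbf X^\star\|_F/(2\sqrt m)$. By chi-squared concentration, a uniformly random direction is balanced with probability tending to one as $m\to\infty$.

**Theorem 6.3** (Exponential separation on chained batch-UCB). *Fix the kernel, $\sigma_n^2$, $\beta$, a box $\Omega\subset\mathbb R^d$, a batch size $q$ with $m\ge2$, and any $B>0$. There is a finite data set in $\Omega$ for which $\mathcal U$ has an interior local maximizer $\mathbf X^\star$, with least curvature $\lambda>0$, and the following holds. For every $\mathbf X_0\ne\mathbf X^\star$ sufficiently close to $\mathbf X^\star$, consider the target*
$$\|\mathbf X-\mathbf X^\star\|_F\le\frac{\|\mathbf X_0-\mathbf X^\star\|_F}{20\sqrt m}.$$

*(i) With suitable $L,K,J$, staged paired Muon reaches the target in $O(\log^2m)$ steps with probability at least $0.9$, without touching the boundary. The implied constant is absolute.*

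*(ii) If $\mathbf X_0$ is balanced, no gradient-span method with $|a_{kj}|\le B/\lambda$ reaches the target in fewer than $m$ steps.*

The construction uses large observed values, so that the mean dominates the exploration bonus. The coefficient bound serves only to transfer the classical Chebyshev lower bound (Nemirovski & Yudin, 1983) from a quadratic to the acquisition. On the quadratic itself, (ii) holds for all coefficients.

## 7 LIMITS OF THE RESULT

The restriction to the shorter side cannot simply be dropped.

**Proposition 7.1** (Long-side curvature). *Let $d=qn$ with $n\ge2$. There are a $d\times d$ matrix $\mathbf H\succ0$ of condition number $n^2$ and a start $\mathbf X_0$ with the following property. On $\alpha(\mathbf X)=-\frac12\langle\mathbf X,\mathbf X\mathbf H\rangle$, polar steps of any sizes satisfy $\|\mathbf X_k\|_F\ge\|\mathbf X_0\|_F/(e^2\sqrt n)$ for all $k<n$.*

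Active projection is a separate obstacle that no schedule repairs. Maximize $\langle\mathbf G,\mathbf X\rangle$ over $[0,1]^{2\times2}$, where
$$\mathbf G=\begin{pmatrix}3&2\\1&3\end{pmatrix},\qquad\operatorname{Polar}(\mathbf G)=\frac1{\sqrt{37}}\begin{pmatrix}6&1\\-1&6\end{pmatrix}.$$
The only constrained stationary point has $X_{21}=1$. Yet a projected polar step of positive size never increases $X_{21}$.

## 8 CONCLUSION AND DISCUSSION

With paired log-uniform step sizes, Muon pays a logarithm for curvature on the shorter side of its variable. This gives a multi-step advantage that needs no alignment, and the advantage can be exponential on an actual batch acquisition.

The gain is large only when the residual is small relative to the short-side term. Anonymous (2026) use a cosine schedule and report residuals that often exceed the scalar blocks, so our theorems do not explain their benchmark results. We report no experiments. Theorem 6.3 compares classes of methods and is not an oracle lower bound: on an exact quadratic, a solver told the structure can recover $\mathbf C$ from two gradients. Momentum, approximate polar factors, and low-rank curvature on the longer side remain open.

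## A PROOFS

Appendix A.1 collects matrix facts. The remaining subsections follow the order of the main text. We take $q\le d$ unless stated otherwise.

### A.1 Matrix facts

If $\mathbf Q\mathbf Q^{\mathsf T}=\mathbf I_q$ and $\mathbf M$ is symmetric, then $(\mathbf M\mathbf Q)(\mathbf M\mathbf Q)^{\mathsf T}=\mathbf M^2$ and $\langle\mathbf Q,\mathbf M\mathbf Q\rangle=\operatorname{tr}\mathbf M$. In particular, $\mathbf M\mathbf Q$ and $\mathbf M$ have the same singular values.

**Lemma A.1** (Araki & Yamagami, 1981). *For $\mathbf M,\mathbf N\in\mathbb R^{q\times d}$,*
$$\|(\mathbf M\mathbf M^{\mathsf T})^{1/2}-(\mathbf N\mathbf N^{\mathsf T})^{1/2}\|_F\le\sqrt2\,\|\mathbf M-\mathbf N\|_F .$$

*Proof.* Let $\hat{\mathbf M}=\left(\begin{smallmatrix}0&\mathbf M\\\mathbf M^{\mathsf T}&0\end{smallmatrix}\right)$, and define $\hat{\mathbf N}$ likewise. With orthonormal eigenpairs $(a_i,\mathbf u_i)$ and $(b_j,\mathbf v_j)$,
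$$\big\||\hat{\mathbf M}|-|\hat{\mathbf N}|\big\|_F^2=\sum_{i,j}(|a_i|-|b_j|)^2\langle\mathbf u_i,\mathbf v_j\rangle^2\le\|\hat{\mathbf M}-\hat{\mathbf N}\|_F^2=2\|\mathbf M-\mathbf N\|_F^2 .$$
The upper left block of $|\hat{\mathbf M}|$ is $(\mathbf M\mathbf M^{\mathsf T})^{1/2}$. □

**Lemma A.2.** *Let $\mathbf S\succeq0$, let $\mathbf C$ be symmetric, and put $g=\|\mathbf S\|_F$. For $\eta\ge0$, set $\mathbf A=(\mathbf S-\eta\mathbf C)_+$ and $\varphi(\eta)=\|\mathbf A\|_F$. Then:*

*(a) $\varphi$ is convex, $\varphi(0)=g$, and $\varphi(\eta)\ge g-\eta\|\mathbf C\|_F$.*

*(b) $\varphi(\eta)\ge(\eta/\eta')\varphi(\eta')$ for $0<\eta\le\eta'$.*

*(c) $(2\mathbf A-\mathbf S)^2=\mathbf S^2-2\eta(\mathbf C\mathbf A+\mathbf A\mathbf C)$.*

*(d) $\varphi^2$ is $C^1$, and $\|2\mathbf A-\mathbf S\|_F^2=g^2+2\eta(\varphi^2)'(\eta)$.*

*Proof.* The quantity $\|\mathbf M_+\|_F$ is the Frobenius distance from $\mathbf M$ to the negative semidefinite cone. It is therefore convex and 1-Lipschitz, and its square is $C^1$ with gradient $2\mathbf M_+$. This proves (a) and gives $(\varphi^2)'=-2\operatorname{tr}(\mathbf C\mathbf A)$.

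For (b), note that $\mathbf S-\eta\mathbf C\succeq(\eta/\eta')(\mathbf S-\eta'\mathbf C)$, and use the monotonicity of eigenvalues.

For (c), the identity $\mathbf A(\mathbf S-\eta\mathbf C)=\mathbf A^2$ gives $\mathbf A\mathbf S=\mathbf A^2+\eta\mathbf A\mathbf C$. Substitute this and its transpose into $4\mathbf A^2-2\mathbf A\mathbf S-2\mathbf S\mathbf A+\mathbf S^2$. Taking traces in (c) gives (d). □

### A.2 Proof of Theorem 4.1

Write $\mathbf G_k=\mathbf S_k\mathbf Q_k$ and $g=\|\mathbf G_0\|_F$.

*(i).* Since $\mathbf G_{k+1}=(\mathbf S_k-\eta\mathbf C)\mathbf Q_k$, we have
$$\mathbf S_{k+1}=|\mathbf S_k-\eta\mathbf C|. \tag{4}$$
Hence $\mathbf S_1-\eta\mathbf C=2\mathbf A-\mathbf S$ and $\mathbf S_2^2=(2\mathbf A-\mathbf S)^2$. Lemma A.2(c) gives the identity.

The quantities $\|\nabla\alpha\|_F^2$, $-2\alpha$ and $\|\mathbf X-\mathbf X^\star\|_F^2$ equal $\operatorname{tr}(\mathbf C^{-p}\mathbf G\mathbf G^{\mathsf T})$ for $p=0,1,2$ respectively. Each falls by $4\eta\operatorname{tr}(\mathbf C^{1-p}\mathbf A)\ge0$.

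*(ii).* By Lemma A.2(d), for $0\le a\le b$,
$$\int_a^b\big(g^2-\|\mathbf G_2\|_F^2\big)\frac{d\eta}\eta=2\varphi(a)^2-2\varphi(b)^2. \tag{5}$$
Since $\mathbf S\preceq g\mathbf I\preceq(g/\lambda)\mathbf C$, we have $\varphi(b)=0$ for $b\ge g/\lambda$. Take $a=0$ and let $b\to\infty$.

*(iii).* Take $a=g/(4K)$ and $b=g/\lambda$ in (5). Lemma A.2(a) gives $2\varphi(a)^2\ge\frac98g^2$. The expected decrease is therefore at least $g^2/\log(4K/\lambda)$. Apply this conditionally to each pair.

*(iv).* Because $\mathbf C$ is invertible and $q\le d$, the matrix $\mathbf S_0$ has a density on the symmetric matrices. So $(\mathbf S_0,\eta)$ has a joint density.

The map $\mathbf M\mapsto\mathbf M^2$ on symmetric matrices has nonzero Jacobian almost everywhere, and the square root is a diffeomorphism of the positive definite cone. For fixed $\eta$, preimages of null sets under (4) are therefore null. It follows that $(\mathbf S_1,\eta)$ and $(\mathbf S_2,\eta)$ have densities. By induction over pairs, every $\mathbf S_k$ has a density and is almost surely nonsingular. □

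### A.3 Proofs for Section 5

#### A.3.1 Proof of Lemma 5.1

Both steps lie in the ball of Assumption 1. Thus, for $k=0,1$,
$$\mathbf G_{k+1}=(\mathbf S_k-\eta\mathbf C)\mathbf Q_k+\mathbf E_k,\qquad\|\mathbf E_k\|_F\le\|\mathbf E_k\|_*\le L\eta. \tag{6}$$

*Step 1: the value.* By Assumption 1 and the duality of the nuclear and spectral norms, for $0\le t\le\eta$,
$$\langle\nabla\alpha(\mathbf X_k+t\mathbf Q_k),\mathbf Q_k\rangle\ge\operatorname{tr}\mathbf S_k-t\operatorname{tr}\mathbf C-Lt .$$
Integrating over $t$ and adding the two steps gives
$$\alpha(\mathbf X_2)-\alpha(\mathbf X_0)\ge\eta\operatorname{tr}(\mathbf S-\eta\mathbf C)+\eta\operatorname{tr}\mathbf S_1-L\eta^2 .$$
By (6), $\operatorname{tr}\mathbf S_1=\|\mathbf G_1\|_*\ge\operatorname{tr}|\mathbf S-\eta\mathbf C|-L\eta$. Since $\mathbf M+|\mathbf M|=2\mathbf M_+$, inequality (2) follows.

*Step 2: the gradient.* By (6), $\|\mathbf G_2\|_F\le\|\mathbf S_1-\eta\mathbf C\|_F+L\eta$. Lemma A.1, applied to $\mathbf G_1$ and $(\mathbf S-\eta\mathbf C)\mathbf Q_0$, gives
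$$\big\|\mathbf S_1-|\mathbf S-\eta\mathbf C|\big\|_F\le\sqrt2L\eta .$$
Finally, $|\mathbf S-\eta\mathbf C|-\eta\mathbf C=2\mathbf A-\mathbf S$. This proves (3). □

#### A.3.2 Proof of Theorem 5.2

Put $\eta_-=\varepsilon/(20K)$, $\eta_+=\varepsilon/(10L)$ and $w=\log(2K/L)$. The step has density $1/(w\eta)$ on $[\eta_-,\eta_+]$. Since $\eta_-\le\eta_+/2$,
$$\mathbb E\eta\le\frac{\eta_+}{w},\qquad\frac{3\eta_+^2}{8w}\le\mathbb E\eta^2\le\frac{\eta_+^2}{2w}. \tag{7}$$

In Steps 1–3, condition on the start of a pair, call it $\mathbf X_0$, and suppose $g=\|\mathbf G_0\|_F>\varepsilon$. Take $\mathbf C$ from Assumption 1 at this point. Lemma 5.1 applies because $2\eta_+=r$. Set
$$x(\eta)=\varphi(\eta)/g,\qquad x_+=x(\eta_+),\qquad h(\eta)=\|2\mathbf A-\mathbf S\|_F .$$

*Step 1: expected gain in value.* By Lemma A.2(b), $\operatorname{tr}\mathbf A\ge\varphi(\eta)\ge(\eta/\eta_+)\varepsilon x_+$. Inserting this in (2) and using (7),
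$$\mathbb E[\alpha(\mathbf X_2)-\alpha(\mathbf X_0)]\ge\frac{\eta_+\varepsilon}{w}\Big(\frac34x_+-\frac1{10}\Big). \tag{8}$$

*Step 2: expected change of the gradient.* Let $\omega(x)=x^2$ for $0\le x\le1$ and $\omega(x)=2x-1$ for $x\ge1$. This is a $C^1$ function of $x^2$, so $\omega\circ x$ is $C^1$. We claim that
$$h-g\le g\,\eta\,(\omega\circ x)'. \tag{9}$$
Lemma A.2(d) gives $h^2-g^2=2\eta g^2(x^2)'$. There are two cases.

- If $x\le1$, then $h-g\le(h^2-g^2)/(2g)=g\eta(x^2)'$.
- If $x>1$, then $x'\ge0$, because $x$ is convex and $x(0)=1$. The triangle inequality gives $h+g\ge2\|\mathbf A\|_F=2gx$. Hence $h-g=4\eta g^2xx'/(h+g)\le2g\eta x'$.

This proves (9). By Lemma A.2(a), $x(\eta_-)\ge0.95$, so $\omega(x(\eta_-))\ge0.9$. Also $\omega(x_+)\le2x_+$. Integrate (9) against the density $1/(w\eta)$, and use (3) and (7):
$$\frac{\mathbb E\|\mathbf G_2\|_F-g}{g}\le\frac1w\Big(2x_+-0.9+\frac{1+\sqrt2}{10}\Big)\le\frac{2x_+-0.65}{w}. \tag{10}$$

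*Step 3: a potential that does not involve $\mathbf C$.* Let $\psi(t)=t$ on $[0,1]$ and $\psi(t)=1+\log t$ for $t\ge1$. With $\bar\alpha=\sup\alpha$, define
$$\Psi(\mathbf X)=\bar\alpha-\alpha(\mathbf X)+\frac38\eta_+\varepsilon\,\psi\Big(\frac{\|\nabla\alpha(\mathbf X)\|_F}{\varepsilon}\Big)\ge0 .$$
Since $\psi$ is concave and $g>\varepsilon$, we have $\psi(g'/\varepsilon)-\psi(g/\varepsilon)\le(g'-g)/g$ for every $g'\ge0$. When (8) and (10) are combined, the terms in $x_+$ cancel:
$$\mathbb E\Psi(\mathbf X_2)-\Psi(\mathbf X_0)\le\frac{\eta_+\varepsilon}{w}\Big(\frac1{10}-\frac38\cdot0.65\Big)\le-\frac{\eta_+\varepsilon}{7w}. \tag{11}$$

*Step 4: stopping.* Let $\tau$ be the number of pairs taken. By (11), the process
$$\Psi(\mathbf X_{2(k\wedge\tau)})+(k\wedge\tau)\frac{\eta_+\varepsilon}{7w}$$
is a nonnegative supermartingale. Monotone convergence gives
$$\mathbb E\tau\le\frac{7w\,\Psi(\mathbf X_0)}{\eta_+\varepsilon}\le w\Big(\frac{70L\Delta_0}{\varepsilon^2}+3+3\log_+\frac{\|\mathbf G_0\|_F}\varepsilon\Big).$$
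Since $T_{\rm in}=2\tau$, the theorem follows. □

*Remark A.3 (Localization).* Suppose Assumption 1 holds only at the points of an open set $\mathcal X\ni\mathbf X_0$, and $\alpha\le\bar\alpha$ within spectral distance $r$ of $\mathcal X$. Stop also at the first even iterate outside $\mathcal X$. Steps 1–4 then hold unchanged, with $\Delta_0=\bar\alpha-\alpha(\mathbf X_0)$. Fatou's lemma also gives $\mathbb E\Psi(\mathbf X_{2\tau})\le\Psi(\mathbf X_0)$.

#### A.3.3 Proof of Corollary 5.3

Every stage has $\varepsilon_j/(5L)\le r$. Stage $j$ starts with gradient norm at most $2\varepsilon_j$, and hence with value gap at most $2\varepsilon_j^2/\lambda$. By Theorem 5.2, its conditional expected length is at most $w(280L/\lambda+6+6\log2)$. Sum over $j$. □

### A.4 Proofs for Section 6

#### A.4.1 Proof of Corollary 6.1

Fix $\mathbf X$ and let $r=\varepsilon/(5L)$. On the spectral ball of radius $r$ about $\mathbf X$,
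$$\|\nabla^2\alpha(\mathbf Y)+\mathcal C(\mathbf X)\|_{2\to*}\le L_R+Mr\le L_R+\sqrt{M\varepsilon/5}=L .$$
Integrating along segments gives Assumption 1.

Now let $\alpha=\mathcal U$, with $n$ observations and prior variance $k_0$. Both kernels have bounded derivatives through order three. Every regularized kernel matrix has inverse of norm at most $\sigma_n^{-2}$. Every chained variance is at least $k_0\sigma_n^2/(\sigma_n^2+(n+q)k_0)$. Thus $\mathcal U$ is a smooth function of the kernel entries on a neighborhood of the compact closure of their range. By the chain rule, $\mathcal U$, its first three derivatives, and the scalar coefficients in (1) are bounded. □

#### A.4.2 Proof of Corollary 6.2

Choose $\rho>0$ so that the closed Frobenius ball of radius $2\rho$ about $\mathbf X^\star$ lies in $\mathcal N$ and $\|\nabla^2\alpha+\mathcal H\|_{2\to*}\le\lambda/2$ on it. On this ball $\alpha$ is $(\lambda/2)$-strongly concave. With $\bar\alpha=\alpha(\mathbf X^\star)$, this gives
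$$\frac\lambda4\|\mathbf X-\mathbf X^\star\|_F^2\le\bar\alpha-\alpha(\mathbf X)\le\frac{\|\nabla\alpha(\mathbf X)\|_F^2}{\lambda}. \tag{12}$$

Let $\mathcal X$ be the open ball of radius $\rho$. Start in $\mathcal X$, so close to $\mathbf X^\star$ that $g_0=\|\mathbf G_0\|_F$ satisfies
$$\frac{\sqrt m\,g_0}{10L}\le\rho,\qquad\frac{7g_0^2}{\lambda^2\rho^2}\le\frac\delta2 .$$
By the first condition, the spectral ball of radius $\varepsilon_j/(5L)$ about any point of $\mathcal X$ lies in the larger ball. Remark A.3 therefore applies to each stage. Stop the whole run if an even iterate leaves $\mathcal X$.

If stage $j$ begins, its initial gradient norm is at most $2\varepsilon_j$. By (12), its initial gap is at most $4\varepsilon_j^2/\lambda$, and its initial potential is at most $5\varepsilon_j^2/\lambda$. An exit point has potential at least $\lambda\rho^2/4$. By Markov's inequality, the total exit probability is at most
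$$\sum_{j\ge1}\frac{20\varepsilon_j^2}{\lambda^2\rho^2}\le\frac{7g_0^2}{\lambda^2\rho^2}\le\frac\delta2 .$$

Each stage has expected length at most $w(560L/\lambda+11)\le600wL/\lambda$. So the stopped run exceeds the stated number of steps with probability at most $\delta/2$. The value bound follows from (12). □

#### A.4.3 The example with candidate coupling

With one observation at the origin, $\mathcal U(\mathbf X\mathbf O)=\mathcal U(\mathbf X)$ for every orthogonal $\mathbf O$. Hence the gradient at $0$ vanishes and each $d\times d$ Hessian block is scalar.

Write $\nabla^2_{\mathbf x}k(\mathbf x,0)|_{\mathbf x=0}=-b\mathbf I$, where $b>0$. The mean contributes $ay\mathbf I$ to $\mathbf C$, with $a=b/(k_0+\sigma_n^2)$. Let $B_{ij}\mathbf I$ be the Hessian blocks of the sum of standard deviations.

Only the last standard deviation $\sigma_q$ depends on $\mathbf x_q$. At $\mathbf X=0$, all first derivatives of the kernel entries vanish. The derivative of $\sigma_q^2$ with respect to the entry $k(\mathbf x_q,\mathbf x_1)$ is $-2k_0/(qk_0+\sigma_n^2)$. Therefore
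$$B_{q1}=-\frac{bk_0}{\sigma_q(qk_0+\sigma_n^2)}\neq0 .$$

#### A.4.4 Proof of Theorem 6.3

*Step 1: the Chebyshev bound.* Let $c_1<\dots<c_m$ be the extremal points of the Chebyshev polynomial $T_{m-1}$, mapped affinely to $[1,m^2]$. Let $\ell_j$ be their Lagrange basis polynomials. The signs of $\ell_j(0)$ alternate, so
$$\sum_j|\ell_j(0)|=T_{m-1}\Big(\frac{m^2+1}{m^2-1}\Big)\le\Big(\frac{m+1}{m-1}\Big)^{m-1}\le e^2 .$$
By interpolation,
$$\max_j|p(c_j)|\ge e^{-2}\qquad\text{whenever }\deg p<m\text{ and }p(0)=1. \tag{13}$$
Put $\mathbf C=\operatorname{diag}(c_1,\dots,c_m)$.

*Step 2: the posterior.* Gradients and Hessians at finitely many distinct interior points can be prescribed by a finite combination of kernel sections centered in $\Omega$. To see this, note three facts about the reproducing kernel Hilbert space on $\Omega$.

- These derivative evaluations are continuous on it.
- It contains every polynomial multiple of $e^{-\|\mathbf x\|^2/2}$, so the evaluation map is onto.
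- The kernel sections span a dense subspace. Its image is then dense in a finite-dimensional space, and hence is the whole space.

Choose such a combination $f_0=\sum_lb_lk(\cdot,\mathbf v_l)$ as follows. If $q\le d$, take distinct interior points $\mathbf z_1,\dots,\mathbf z_q$ with $\nabla f_0(\mathbf z_i)=0$ and $\nabla^2f_0(\mathbf z_i)=-c_i\mathbf I$. If $q>d$, take all $\mathbf z_i$ equal, with zero gradient and Hessian $-\mathbf C$. In both cases, $\sum_if_0(\mathbf x_i)$ is stationary at the matrix $\mathbf Z$ with rows $\mathbf z_i$, and its negative Hessian there is $\mathcal C$.

Let $\mathbf K_v$ be the kernel matrix of the $\mathbf v_l$. The observations $\mathbf y=s(\mathbf K_v+\sigma_n^2\mathbf I)\mathbf b$ give posterior mean $sf_0$, and the bonus does not depend on $s$. Hence $\mathcal U/s\to\sum_if_0(\mathbf x_i)$ in $C^2$ near $\mathbf Z$ as $s\to\infty$.

Fix $\gamma\in(0,\frac12]$, to be chosen below. By the implicit function theorem, for large $s$ there are a stationary point $\mathbf X^\star$ and a ball $\mathcal N$ about it, inside the interior of $\Omega^q$, on which
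$$\|\nabla^2\mathcal U/s+\mathcal C\|_{2\to*}\le\gamma .$$
In particular $\lambda\ge s/2$. For $\mathbf X\in\mathcal N$ and $\mathbf D=\mathbf X^\star-\mathbf X$,
$$\|\nabla\mathcal U(\mathbf X)/s-\mathcal C[\mathbf D]\|_F\le\gamma\|\mathbf D\|_F. \tag{14}$$

*Step 3: the upper bound.* Apply Corollary 6.2 with the matrix $s\mathbf C$ and $\delta=0.1$. Then $L/\lambda\le2$ and $K/L\le2m^{5/2}$. By (14), on $\mathcal N$,
$$\tfrac s2\|\mathbf D\|_F\le\|\nabla\mathcal U(\mathbf X)\|_F\le2sm^2\|\mathbf D\|_F .$$
So $J=\lceil\log_2(80m^{5/2})\rceil$ stages reach the target. They take $O(\log^2m)$ steps.

*Step 4: the lower bound.* Fix the coefficients used in a run of a gradient-span method. They satisfy $|sa_{kj}|\le2B$. Put $\mathbf D_k=\mathbf X^\star-\mathbf X_k$, and define
$$\tilde{\mathbf D}_k=\mathbf D_0-\sum_{j<k}sa_{kj}\,\mathcal C[\tilde{\mathbf D}_j].$$
Induction using (14) gives a constant $B'$, depending only on $B$ and $m$, such that
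$$\|\mathbf D_k\|_F\le B'\|\mathbf D_0\|_F,\qquad\|\mathbf D_k-\tilde{\mathbf D}_k\|_F\le\gamma B'\|\mathbf D_0\|_F\qquad(k<m).$$
For $\mathbf X_0$ close enough to $\mathbf X^\star$, the first inequality keeps each iterate in $\mathcal N$, as the induction requires.

Now $\tilde{\mathbf D}_k=p_k(\mathcal C)[\mathbf D_0]$ for a polynomial with $\deg p_k\le k$ and $p_k(0)=1$. By (13) and balance,
$$\|\tilde{\mathbf D}_k\|_F\ge\frac{\|\mathbf D_0\|_F}{2e^2\sqrt m}.$$
Choose $\gamma\le1/(60B'\sqrt m)$ in Step 2. Since $1/(2e^2)-1/60>1/20$, no iterate with $k<m$ meets the target. □

### A.5 Proof of Proposition 7.1

Let $\mathbf H_0$ be the diagonal matrix from Step 1 above, with $n$ in place of $m$. Let $\mathbf H$ be block diagonal with $q$ copies of $\mathbf H_0$. Let row $i$ of $\mathbf X_0$ equal the all-ones vector on block $i$ and zero elsewhere.

While the rows are nonzero and supported on their own blocks, the gradient has nonzero orthogonal rows, and its polar factor simply normalizes them. The supports are therefore preserved. Row $i$ of $\mathbf X_k$ then equals $p_{k,i}(\mathbf H_0)\mathbf 1$ on its block, where $\deg p_{k,i}\le k$ and $p_{k,i}(0)=1$.

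For $k<n$, (13) shows that this row has norm at least $e^{-2}$. In particular it is nonzero, which continues the induction. Hence $\|\mathbf X_k\|_F\ge e^{-2}\sqrt q$, while $\|\mathbf X_0\|_F=\sqrt{qn}$. □
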